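# Which Samples Does Batch Normalization Merge in a Binary Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep random Binary Neural Network (BNN) eventually gives the same code to different samples, and these samples stay merged in all later layers. We prove that Batch Normalization (BatchNorm) dictates the order of the mergers. On a weakly correlated mini-batch whose size is a power of two, a wide BNN with BatchNorm runs Huffman's algorithm: every merger joins two smallest clusters, until the number of clusters falls to an absolute constant. For other batch sizes the rule holds up to a factor arbitrarily close to one. The cause is mini-batch centering, which makes a merger more costly for clusters that hold a larger share of the batch.

## 1 Introduction

A BNN (Hubara et al., 2018) represents each sample, at each layer, by a code of $K$ bits. Once two samples receive the same code, no later layer can separate them. Sari et al. (2019) examine the role of BatchNorm (Ioffe and Szegedy, 2015) in these networks. They observe that the sign activation discards the scale, so only mini-batch centering affects the forward pass, and they then turn to gradients. We stay with the forward pass and ask whether centering influences *which* samples are merged.

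Without BatchNorm, the overlap of two codes follows a Markov chain. Bastolla and Parisi (1997) and Toyoizumi and Huang (2015) use this chain to estimate the exponentially small probability that two trajectories of a random threshold network meet. Das et al. (2019) and Li and Saad (2020) study it in deep networks. With BatchNorm the samples interact, and a pair can no longer be studied alone. Yang et al. (2019) treat this interaction at infinite width, where the rare mergers studied here are not seen. At finite width, Daneshmand et al. (2021) prove orthogonalization in linear networks, and Joudaki et al. (2023) cover nonlinear activations under an ergodicity assumption. Nachum et al. (2024) isolate centering in ReLU networks, and analyze a collapse to one cluster and one outlier. To our knowledge, no earlier result determines the order of mergers in a normalized network.

The mean of a large batch is small, yet it decides this order. We show that i) the network follows the rule of Huffman (1952), which is to merge two smallest clusters, exactly when the batch size is a power of two and approximately otherwise; ii) each merger takes about $e^{\alpha K}$ layers, where $\alpha$ is the cost of a merger without BatchNorm; iii) centering raises the exponent of the first merger strictly above $\alpha$. The results hold at initialization, include $\pm1$ weights, and assume no ergodicity. They cover all mergers except a bounded number at the end.

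## 2 Preliminaries

Let $\mathbf x^l_b\in\{-1,+1\}^K$ be the code of sample $b=1,\dots,B$ at layer $l$. With its gain and shift at their initial values, BatchNorm followed by sign is

$$\mathbf x_b^{l+1}=\operatorname{sign}\Big\{\mathbf W^{l+1}\Big(\mathbf x_b^l-\frac1B\sum_{b'=1}^B\mathbf x^l_{b'}\Big)\Big\},\qquad \operatorname{sign}(0)=1. \tag{1}$$

Centering with a fixed scale, as Sari et al. (2019) recommend, gives the same recursion. The weights are iid from a fixed law with mean zero and finite positive variance, for example uniform on $\{-1,+1\}$.

A *cluster* is a maximal set of samples with the same code. Suppose there are $n$ clusters, holding fractions $p_1,\dots,p_n$ of the batch. We call them *$\kappa$-balanced* if $\max p_i\le\kappa\min p_i$. Each neuron gives the clusters a pattern $\sigma\in\{-1,+1\}^n$. If $\nu$ is the empirical law of the $K$ patterns of a layer, the *overlap matrix* is $C=\mathbb E_\nu\sigma\sigma^\top$. Clusters $i$ and $j$ merge when $C_{ij}=1$.

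Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform over $\kappa$-balanced $p$ and over time indices.

**The centered overlap.** For a correlation matrix $C$ put $a=Cp$ and $v=p^\top Cp$. When $v<1$, define

$$s_i^2=1-2a_i+v,\qquad R_{ij}=\frac{C_{ij}-a_i-a_j+v}{s_is_j}.$$

Let $Q_C$ be the law of $\operatorname{sign}(y)$ for $y\sim N(0,R)$. Given one layer, the patterns of the next are iid. If $K\to\infty$ and the overlap matrix tends to $C$, their law tends to $Q_C$, by the Lindeberg theorem. The overlap matrix of $Q_C$ is $F(C)=\phi(R)$, where $\phi(x)=\frac2\pi\arcsin x$ acts entrywise. Both $Q_C$ and $F(C)$ are continuous in $C$.

For $v\le1/100$ we have

$$|R_{ij}-C_{ij}|\le4\sqrt v,\qquad \tfrac12(1-C_{ij})\le1-R_{ij}\le2(1-C_{ij}), \tag{2}$$

$$R_{ij}=C_{ij}+(1-C_{ij})(v-a_i-a_j)+O(a_i^2+a_j^2+v^2). \tag{3}$$

Formula (3) is a Taylor expansion. For (2), write $C$ as the Gram matrix of unit vectors $u_i$. Then $R$ is the Gram matrix of the unit vectors $(u_i-\sum_jp_ju_j)/s_i$, each within $2\sqrt v$ of $u_i$. Also $2(1-C_{ij})=(s_i-s_j)^2+2s_is_j(1-R_{ij})$ and $|s_i-s_j|\le\|u_i-u_j\|\sqrt v/(1-\sqrt v)$.

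We use the weighted operator norm $\rho(A)=n\|D^{1/2}AD^{1/2}\|$, where $D=\operatorname{diag}(p)$. It is within a factor $\kappa$ of $\|A\|$. Centering is an orthogonal projection for the weights $p$, so

$$v\le\rho(C)/n,\qquad \rho(R)\le\rho(C)/(1-\sqrt v)^2. \tag{4}$$

Put $\chi(x)=\phi(x)-\frac2\pi x$, so that $\chi(1)=1-\frac2\pi>\frac13$. We need the elementary bounds

$$|\chi(x)|\le\chi(1)|x|^3,\qquad|\phi(x)|\le\tfrac23|x|\ \ (|x|\le\tfrac12),\qquad\phi(1-\tfrac d2)\le1-\tfrac12\sqrt d. \tag{5}$$

Moreover, $\phi$ is a $\frac2\pi$-contraction of $(-1,1)$ for the distance $|\operatorname{artanh}x-\operatorname{artanh}x'|$. On differentiating, this reduces to $\cos(\pi z/2)\le1-z^2$ for $|z|\le1$.

**Paths and costs.** A *path* is a sequence $C_0,\dots,C_T$ with $C_{t+1}=\mathbb E_{\nu_t}\sigma\sigma^\top$, for probability laws $\nu_t$ on patterns. Its *cost* is $\sum_tH_t$, where $H_t=\mathrm{KL}(\nu_t\|Q_{C_t})$.

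Single out a pair of clusters, say $\{1,2\}$, and write $c_t=(C_t)_{12}$ and $r_t=(R_t)_{12}$. Define

$$\Lambda(c\mid q)=\frac{1+c}2\log\frac{1+c}{1+q}+\frac{1-c}2\log\frac{1-c}{1-q}\quad\text{for }c>q,$$

and $\Lambda(c\mid q)=0$ for $c\le q$. This function is nondecreasing in $c$, and

$$\Lambda(c\mid q)\ge\tfrac12(c-q)_+^2,\qquad0\le-\partial_q\Lambda(c\mid q)\le1/(1+q). \tag{6}$$

Let $Q=Q_C$ and $q=\mathbb E_Q\sigma_1\sigma_2$. For $c>q$, let $Q^c$ have density $\frac{1\pm c}{1\pm q}$ with respect to $Q$ on $\{\sigma_1\sigma_2=\pm1\}$. For $c\le q$, let $Q^c=Q$. The chain rule splits the cost of a step as

$$H_t=\Lambda_t+h_t,\qquad\Lambda_t=\Lambda(c_{t+1}\mid\phi(r_t)),\qquad h_t=\mathrm{KL}(\nu_t\|Q_{C_t}^{c_{t+1}}).$$

We call $\Lambda_t$ the *direct cost* and $h_t$ the *side cost*. Without BatchNorm one has $R=C$, and the least cost of merging two orthogonal codes is

$$\alpha=\inf\Big\{\sum_{j<m}\Lambda(z_{j+1}\mid\phi(z_j)):\ m\ge1,\ z_0=0,\ z_m=1,\ |z_j|\le1\Big\}.$$

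Keeping only record values shows that increasing sequences suffice. Crossing the level $\frac12$ costs at least $\Lambda(\frac12\mid\frac13)$, so $\alpha>0$. The sequence $0,\frac12,1$ gives $\alpha<0.54<\log2$.

**Two inequalities.** Chen et al. (2015, Theorem 1) prove that if $y\sim N(0,R)$ has unit variances and $R\preceq bI$, then $\mathbb E\prod_if_i(y_i)\le\prod_i\{\mathbb Ef_i(y_i)^b\}^{1/b}$ for nonnegative measurable $f_i$. Hence

$$\mathbb E_{Q_C}\,e^{u^\top\sigma}\le e^{\|R\|\,\|u\|^2/2}\qquad(u\in\mathbb R^n). \tag{7}$$

Next, if $\mathbb E_Pe^{|X|/b}\le2$ and $h=\mathrm{KL}(\nu\|P)\le2$, then, with absolute constants,

$$|\mathbb E_\nu X-\mathbb E_PX|\le\sqrt{2h\operatorname{Var}_PX}+O(bh^{2/3})=O(b\sqrt h). \tag{8}$$

To see this, take $b=1$ and $V=\operatorname{Var}_PX$. The Donsker–Varadhan inequality bounds the left side by $h/\lambda+\lambda V/2+O(\lambda^2)$ for small $\lambda>0$. Choose $\lambda^2=2h/(V+h^{1/3})$ if $h$ is small, and a constant $\lambda$ otherwise.

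## 3 Effect of Centering

A large cluster pulls the batch mean toward itself. Subtracting the mean therefore pushes two large clusters apart more than two small ones. However, a path can also pay a side cost to move the mean, and this has an effect of the same order $1/n$. We need both effects with their exact constants.

Write $\mu=p^\top\sigma$, $w=p_1+p_2$, $\tau^2=\chi(1)\|p\|^2$, and

$$\Psi_w(r,c,h)=(1-c)\Big[\tau^2-w\,\frac{1+c}{1+\phi(r)}\{\chi(1)+\chi(r)\}+2\tau\sqrt{(1+c)h}\Big].$$

Only the middle term depends on the sizes of the chosen pair.

**Lemma 1.** *Let $\|C\|=O(1)$ and $Q=Q_C$. Then $\mathbb E_Q\sigma_i\mu=O(1/n)$ for all $i$. Suppose also that the off-diagonal entries of $C$ outside the pair $\{1,2\}$ are uniformly $o(1)$, and put $r=R_{12}$.*

*(a) We have $\mathbb E_Q\mu^2=\tau^2+o(1/n)$ and $\mathbb E_Q(\sigma_1+\sigma_2)\mu=w\{\chi(1)+\chi(r)\}+o(1/n)$.*

*(b) Let $r$ stay in a compact subset of $(-1,1)$. If a step from $C$ with side cost $h=o(1)$ gives the pair overlap $c'$ and centered overlap $r'$, then $|r'-c'|=O(1/n+\sqrt{h/n})$ and*

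$$r'-c'\le\Psi_w(r,c',h)+o\big(1/n+\sqrt{h/n}\big). \tag{9}$$

*(c) In the setting of (b), for any $c'\in[\phi(r),1]$ and $h=O(1/n)$, some step with these values attains equality in (9).*

**Proof of Lemma 1.** By (4), $\|R\|=O(1)$, and so $\sum_jR_{ij}^2\le\|R\|=O(1)$. Centering gives $\sum_jR_{ij}p_js_j=0$. Since $|1-s_j|\le|2a_j-v|$, $\|a\|=O(n^{-1/2})$ and $v=O(1/n)$, we get

$$\|Rp\|\le\|R\|\Big\{\sum_jp_j^2(1-s_j)^2\Big\}^{1/2}=O(n^{-3/2}).$$

Therefore $\mathbb E_Q\sigma_i\mu=\sum_jp_j\chi(R_{ij})+O(n^{-3/2})$, which is $O(1/n)$ by (5). Under the additional assumption, the terms with $j\ne i$ and $\{i,j\}\ne\{1,2\}$ sum to $o(1/n)$. This gives (a), because $\mu^2=\sum_ip_i\sigma_i\mu$.

For (b) and (c), we first show that

$$\mathbb E_Q(\mu^2\mid\sigma_1\sigma_2=\pm1)=\tau^2+o(1/n). \tag{10}$$

Let $\psi(y)=\operatorname{sign}(y)-\sqrt{2/\pi}\,y$. Standard normals $y,z$ with correlation $x$ satisfy $\mathbb E\psi(y)\psi(z)=\chi(x)$. As $p^\top Rp=O(n^{-2})$, the variable $\mu$ is within $O(1/n)$ in $L^2$ of $N=\sum_{j\ge3}p_j\psi(y_j)$.

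For $j\ge3$, let $b_j^2$ be the variance of the regression of $y_j$ on $(y_1,y_2)$, and let $z_j$ be the standardized residual. We have $b_j^2\le(R_{1j}^2+R_{2j}^2)/(1-|r|)$, so $\max b_j=o(1)$ and $\sum b_j^2=O(1)$. Put $N'=\sum_{j\ge3}p_j\psi(z_j)$ and expand $\mathbb E(N-N')^2$. The diagonal terms total $o(1/n)$. Each correlation in an off-diagonal term is $O(|R_{ij}|+b_ib_j)$, and the cubes of these bounds sum to $o(n)$. Thus $\mathbb E(\mu-N')^2=o(1/n)$. Since $N'$ is independent of $(y_1,y_2)$, and both conditioning events have probability bounded below, (10) follows.

Now put $P=Q^{c'}$, $\hat c=\max\{c',\phi(r)\}$ and $Y=-(\sigma_1+\sigma_2)\mu$. The density of $P$ is a bounded affine function of $\sigma_1\sigma_2$. Hence $\mathbb E_P\sigma_i\mu=O(1/n)$ for $i=1,2$, and $\sqrt n\,\mu$ is uniformly subgaussian under $P$ by (7). The variable $Y$ vanishes unless $\sigma_1=\sigma_2$, so (a) and (10) give

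$$\mathbb E_PY=-w\frac{1+\hat c}{1+\phi(r)}\{\chi(1)+\chi(r)\}+o(1/n),\qquad\operatorname{Var}_PY=2(1+\hat c)\tau^2+o(1/n).$$

After a step with law $\nu$ we have $v'=\mathbb E_\nu\mu^2$ and $a_i'=\mathbb E_\nu\sigma_i\mu$. By (8) and (10), $v'=\tau^2+o(1/n)$ and $a'_1,a'_2=O(1/n+\sqrt{h/n})$. So (3) becomes

$$r'-c'=(1-c')(\tau^2+\mathbb E_\nu Y)+o(1/n).$$

Apply (8) to $Y$, and note that $|\hat c-c'|\le\sqrt{2h}$ by Pinsker's inequality. This proves (b).

For (c), tilt the conditional law of $P$ on $\{\sigma_1=\sigma_2\}$ by $e^{\lambda Y}$, keeping the mass of that event fixed. For bounded $\lambda\ge0$, the tilted conditional variance of $Y$ is $4\tau^2\{1+o(1)\}$. The side cost is then $\lambda^2(1+c')\tau^2\{1+o(1)\}$, and the mean of $Y$ rises by $2\lambda(1+c')\tau^2\{1+o(1)\}$. Choose $\lambda$ so that the side cost equals $h$. ∎

Three more lemmas let us apply this estimate along long paths. Their proofs are in the Appendix. Call a path *$\beta$-free* if all entries of $C_0-I$, and of $R_t-C_t$ for $t<T$, are at most $\beta$ in absolute value.

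**Lemma 2.** *For each $\eta>0$ there is $\beta>0$, independent of $n$, $p$ and $T$, such that every $\beta$-free path of cost at most $2$ has the following properties.*

*(a) If $c_T\ge1-\beta$, then $\sum_t\Lambda_t\ge\alpha-\eta$.*

*(b) If $h_t\le\beta$ for all $t$, then at all times $c_t\ge-\eta$, and every other pair has overlap at most $\eta$ in absolute value.*

For constants $\delta$, $v_0$ and $\rho_*$, define three sets of correlation matrices:

$$\begin{aligned}
\mathcal S&=\{\rho(C)\le v_0n,\ \ |C_{ij}|\le1-\delta\text{ for all }i\ne j\},\\
\mathcal R&=\{\rho(C)<20\kappa/\delta,\ \ |C_{ij}|<n^{-2/3}\text{ for all }i\ne j\},\\
\mathcal G_0&=\{\rho(C)\le\rho_*,\ \ |C_{ij}|>1-\delta\text{ for at most one pair}\}.
\end{aligned}$$

The network starts in $\mathcal S$, rests in $\mathcal R$, and makes its excursions in $\mathcal G_0$. Interiors and closures are relative to the set of correlation matrices.

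**Lemma 3.** *There are absolute constants $\delta\in(0,\frac14)$ and $v_0\in(0,\frac1{100}]$, and a constant $\rho_*(\kappa)$, such that for all large $n$:*

*(a) $F(\mathcal S)\subset\mathcal S$ and $F(\mathcal G_0)\subset\operatorname{int}\mathcal G_0$.*

*(b) Every path from $\overline{\mathcal R}$ of cost at most $\alpha+\delta$ stays in $\operatorname{int}\mathcal G_0$ and is $O(n^{-1/2})$-free.*

*(c) The $F$-orbit of any $C\in\mathcal S\cup\mathcal G_0$ with no merged pair enters $\mathcal R$.*

Let $I_{ij}$ be the infimum of the costs of paths from $\overline{\mathcal R}$ to $\{C_{ij}=1\}$. Let $J$ be the supremum, over starting points in $\overline{\mathcal R}$, of the infimal cost of reaching some merger.

**Lemma 4.** *Fix $n$ and $p$ as in Lemma 3. Start (1) with an overlap matrix in $\mathcal S$, and let $\theta$ be the layer of the first merger. The following hold with probability tending to one as $K\to\infty$, uniformly in the start.*

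*(a) If $L<\min\{\alpha+\delta,\min_{i\ne j}I_{ij}\}$, then $\theta>e^{KL}$.*

*(b) If $J<L<\alpha+\delta$, then $\theta\le e^{KL}$, the overlap matrix at layer $\theta$ lies in $\mathcal G_0$, and the pair that merges has $I_{ij}\le L$.*

## 4 BatchNorm and Huffman's Rule

Costs are multiplied by $K$ in the exponent. A difference of order $1/n$ between two pairs is therefore decisive in a wide network.

**Theorem 1.** *There is an absolute constant $c_*>0$, and for all $\kappa\ge3$ and $0<\epsilon\le\frac15$ there is $n_0=n_0(\kappa,\epsilon)$, with the following property. Fix $B$ and a $\kappa$-balanced partition of the batch into more than $n_0$ clusters. For each $K$, take inputs with these clusters and with $|C_{ij}|\le c_*$ for $i\ne j$.*

*With probability tending to one as $K\to\infty$, the number of clusters in network (1) falls one at a time until it reaches $n_0$, and the following hold for these mergers.*

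*i) The size of each new cluster is at most $1+\epsilon$ times the sum of the two smallest sizes present before the merger.*

*ii) The wait for each merger is between $e^{K(\alpha-\epsilon)}$ and $e^{K(\alpha+\epsilon)}$ layers.*

*iii) If the inputs are distinct and $B$ is a power of two, every merger joins two smallest clusters.*

*iv) If the inputs are distinct, the first merger comes after layer $e^{K(\alpha+c_*/B)}$.*

**Proof of Theorem 1.** The main step takes a path that merges a heavy pair and lets a lightest pair imitate it at a strictly lower cost.

*Step 1: the leading order.* Lemmas 3(b) and 2(a) give $I_{ij}\ge\alpha-o(1)$.

For an upper bound, fix an increasing sequence $(z_t)$ whose cost is within $\eta<\delta/2$ of $\alpha$. From any $C_0\in\overline{\mathcal R}$ take the steps $\nu_t=Q_{C_t}^{z_{t+1}}$. Inductively, Lemma 3(b) gives $r_t\ge z_t-o(1)$, so step $t$ costs at most $\Lambda(z_{t+1}\mid\phi(z_t))+o(1)$. Since $\eta$ is arbitrary, $J\le\alpha+o(1)$.

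*Step 2: reducing a path.* Consider a path from $\overline{\mathcal R}$ to $c_T=1$ of cost at most $\alpha+o(1)$. By Lemmas 3(b) and 2(a), $\sum h_t=o(1)$. By Lemma 2(b), $c_t\ge-o(1)$, and all other overlaps are $o(1)$.

We claim that, without raising the cost, we can arrange

$$c_t\le1-\delta'\quad\text{for all }t<T, \tag{11}$$

where $\delta'>0$ is a small absolute constant. Let $c_{t+1}=1-d$ be the first value above $1-\delta'$. If $d=0$, stop there. Otherwise replace $\nu_t$ by $Q^1_{C_t}$ and stop.

For $q\ge-\frac12$ we have $\partial_c\Lambda(c\mid q)\le\frac12\log\frac6{1-c}$, so the replacement adds at most $\frac d2\log\frac{6e}d$. The discarded part contains a step with $c_s\le1-d<c_{s+1}$. By (2) and (5), that step costs at least $\Lambda(1-d\mid1-\sqrt d/2)$, which is asymptotic to $\sqrt d/4$ as $d\to0$. For small $\delta'$ the saving exceeds the addition.

We call the resulting path *reduced*. Lemma 1(b) applies to each of its steps.

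*Step 3: a lighter pair is cheaper.* Let $\tilde w$ be the sum of the two smallest $p_i$, and suppose $w=p_1+p_2>(1+\epsilon)\tilde w$. We show that

$$I_{12}>J. \tag{12}$$

We may assume $I_{12}\le J+1/n$. By Steps 1 and 2, there is a reduced path for $\{1,2\}$ of cost $H\le I_{12}+n^{-2}$. From an arbitrary point of $\overline{\mathcal R}$ we build a path that merges a lightest pair. Tildes refer to that path and that pair.

Put $\gamma=\epsilon\delta'/(2\kappa)$. Choose $A=A(\kappa)$ so that the terms of (9) containing $h$ are at most $A\sqrt{h/n}$. By (6), the functions $x\mapsto\Lambda(c\mid\phi(x))$ are nonincreasing and have a common Lipschitz constant $A'$ on $[-\frac12,1-\frac{\delta'}2]$. Put $M=(AA')^2$.

The new path begins with the preliminary step $Q^c$, where $c=n^{-3/5}$. On $\overline{\mathcal R}$ all centered overlaps are $O(n^{-2/3})$, by (3). So this step costs $O(n^{-6/5})$, and Lemma 1(b) gives

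$$\tilde r_0=n^{-3/5}+O(1/n)\ge r_0+\gamma/n.$$

For $t=0,\dots,T-1$, take the step of Lemma 1(c) with

$$\tilde c_{t+1}=\max\{c_{t+1},\phi(\tilde r_t)\},\qquad\tilde h_t=h_t\,\mathbf 1\{h_t\le M/n\}.$$

Write $g_0=0$ and $g_{t+1}=h_t-\tilde h_t$ for the side cost saved. We prove by induction that these steps are available and that, for $t<T$,

$$\tilde r_t\ge r_t+\gamma/n-A\sqrt{g_t/n},\qquad|\tilde r_t-r_t|=o(1). \tag{13}$$

Either $g_t=0$ or $g_t>M/n$, so $AA'\sqrt{g_t/n}\le g_t$. Thus (13) at time $t$ implies

$$\tilde\Lambda_t=\Lambda(c_{t+1}\mid\phi(\tilde r_t))\le\Lambda(c_{t+1}\mid\phi(r_t+\gamma/n))+g_t\le\Lambda_t+g_t. \tag{14}$$

As long as (13) has held, the new path therefore costs at most $H+O(n^{-6/5})$, and each of its side costs is at most $M/n$. Lemmas 3(b) and 2(b) then supply the hypotheses of Lemma 1, with bounds independent of $t$.

Let $t+1<T$. For the second part of (13), put $\Delta_t=|\operatorname{artanh}\tilde r_t-\operatorname{artanh}r_t|$. Pinsker's inequality gives $c_{t+1}=\max\{c_{t+1},\phi(r_t)\}-o(1)$. Both paths are $O(n^{-1/2})$-free, and $x\mapsto\max\{c_{t+1},\phi(x)\}$ is a $\frac2\pi$-contraction in this distance. While $\Delta_t\le1$, all points involved lie in a fixed compact subset of $(-1,1)$, so

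$$\Delta_{t+1}\le\tfrac2\pi\Delta_t+o(1).$$

Since $\Delta_0=o(1)$, we get $\Delta_t=o(1)$ uniformly in $t$.

For the first part, Lemma 1 and the second part give

$$\begin{aligned}
r_{t+1}-c_{t+1}&\le\Psi_w(r_t,c_{t+1},\tilde h_t)+A\sqrt{g_{t+1}/n}+o(1/n),\\
\tilde r_{t+1}-\tilde c_{t+1}&=\Psi_{\tilde w}(r_t,c_{t+1},\tilde h_t)+o(1/n).
\end{aligned}$$

The second line uses that $n\Psi$ is uniformly continuous in $(r,c)$ on the relevant compact set when $h\le M/n$. Now $\phi(r_t)-o(1)\le c_{t+1}\le1-\delta'$ and $r_t\ge-o(1)$. Hence, at these arguments,

$$\Psi_{\tilde w}-\Psi_w\ge\frac{\delta'}3(w-\tilde w)\ge\frac{2\epsilon\delta'}{3\kappa n}=\frac{4\gamma}{3n}.$$

Since $\tilde c_{t+1}\ge c_{t+1}$, this completes the induction.

At the last step $c_T=1$, and the function $\Lambda(1\mid\phi(x))=\log\frac2{1+\phi(x)}$ has derivative at most $-1/\pi$. So the last inequality of (14) holds there with $\gamma/(\pi n)$ to spare. The starting point was arbitrary, and therefore

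$$J\le H-\frac\gamma{\pi n}+O(n^{-6/5}).$$

This proves (12) for large $n$.

*Step 4: equal sizes.* Let all $p_i=1/n$. We show that

$$I_{12}\ge\alpha+\delta'/(50n). \tag{15}$$

It suffices to consider a reduced path of cost $H\le\alpha+1/n$. It has $T\ge2$, because $\alpha<\log2$. Here $w\chi(1)=2\tau^2$. Using $2\tau\sqrt{(1+c)h}\le\frac45\tau^2+\frac54(1+c)h$ in (9), we find for $1\le t<T$ that

$$r_t-c_t\le-\frac{\delta'}{15n}+\frac43(1-c_t^2)h_{t-1}.$$

By (6) we can write $\Lambda(c_{t+1}\mid\phi(c_t))=\Lambda_t+\lambda_t(r_t-c_t)$, where

$$0\le\lambda_t\le\{\tfrac2\pi+o(1)\}(1-c_t^2)^{-1/2},\qquad\lambda_{T-1}\ge1/\pi.$$

Since $\frac43\cdot\frac2\pi<1$, it follows that $\Lambda(c_{t+1}\mid\phi(c_t))\le\Lambda_t+h_{t-1}-\lambda_t\delta'/(15n)$. Use the sequence $0,r_0,c_1,\dots,c_T$ in the definition of $\alpha$. This yields $\alpha\le O(n^{-4/3})+H-\delta'/(15\pi n)$, and (15) follows.

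*Step 5: the successive mergers.* Take $c_*=\min\{v_0/2,\delta'/100\}$. The inputs satisfy $\rho(C)\le\kappa+c_*n$, so their overlap matrix lies in $\mathcal S$.

Suppose that $n>n_0$ clusters are $\kappa$-balanced and that their overlap matrix lies in $\mathcal S$. By Step 1 and (12), we can choose $L>J$ that is below $\alpha+\min\{\epsilon,\delta\}$ and below $I_{ij}$ for every pair violating i). Lemma 4(b) gives i) and the upper bound in ii) for the next merger. Lemma 4(a) and Step 1 give the lower bound in ii). Lemma 4(a) and (15) give iv).

At the merger the overlap matrix lies in $\mathcal G_0$. So exactly one pair merges, and all other overlaps are at most $1-\delta$ in absolute value.

To check balance, let $m_1\le m_2$ be the two smallest old sizes and $m$ the new size. If the cluster of size $m_1$ was used, the new minimum is at least $m_2$, and $m\le2(1+\epsilon)m_2\le3m_2$. If it was not used, then $m_2\le m/2$, and i) gives $m\le2\frac{1+\epsilon}{1-\epsilon}m_1\le3m_1$. In both cases the new clusters are $\kappa$-balanced.

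Their overlap matrix is a principal submatrix of the old one, so it has $\rho\le\kappa^2\rho_*\le v_0(n-1)$ and lies in the new set $\mathcal S$. The strong Markov property lets us repeat the argument, at most $B$ times.

For iii), suppose inductively that all sizes are $2^j$ or $2^{j+1}$ and that $2^j$ occurs. Since $2^{j+1}$ divides $B$, the size $2^j$ occurs at least twice. A pair that includes a larger cluster has total size at least $3\cdot2^j$, which i) excludes. ∎

Theorem 1 has two consequences. i) Taking $\kappa=3$ and $\epsilon=\frac15$ makes $n_0$ an absolute constant. For a batch of $2^m$ distinct, weakly correlated inputs, the network therefore builds a Huffman tree from the leaves up, until only $n_0$ subtrees remain. ii) In that case each merger loses as little information as possible. The code of a uniformly chosen sample has entropy $-\sum p_i\log p_i$. Merging fractions $x$ and $y$ lowers it by $(x+y)\log(x+y)-x\log x-y\log y$, which increases in both $x$ and $y$.

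## 5 Examples

In these examples the distinct inputs are independent and uniform on $\{-1,+1\}^K$. The overlap assumption then holds with probability tending to one.

First let $B=2^m$, with no repeated inputs. The first $B/2$ mergers form a perfect matching of the batch, so no three samples share a code until every sample has a partner. More generally, if $B/2^j>n_0$, the network is exactly $2^j$-to-one on the batch after $B-B/2^j$ mergers.

Next let $B$ be arbitrary. Sizes are integers, and the two smallest sum to at most $2B/n$. Part i) therefore forces the exact Huffman rule whenever $n>\max\{n_0,2\epsilon B\}$. As $B$ grows, this covers all but $o(B)$ mergers.

Finally, let some inputs appear twice, and let at least two appear once. Without BatchNorm, codes do not depend on multiplicities. By symmetry, all pairs of distinct inputs are then equally likely to merge first. With BatchNorm and more than $n_0$ clusters, the first merger joins two unrepeated inputs, with probability tending to one.

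## 6 Conclusion

Centering is the only part of BatchNorm that a BNN sees in its forward pass at initialization. It perturbs overlaps very little, yet it makes the network *merge its smallest clusters first*. The result is asymptotic: the width grows with the batch fixed, and the depths are exponential in the width. We have not computed $n_0$, and the proof does not order the mergers among the last $n_0$ clusters. We leave open whether Huffman's rule is exact for every batch size, all the way down to two clusters.

## Appendix

**Proof of Lemma 2.** Here $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to0$. The proof uses only that the $R_t$ are correlation matrices entrywise close to the $C_t$.

(a) Fix a small $\zeta>0$ and let $\beta\le\zeta$. Put $z_0=\zeta$. Let $z_1<\dots<z_m$ be the successive record values of $c_t$ above $\zeta$, stopped at the first one that is at least $1-\zeta$. The step that creates $z_{j+1}$ starts from $c_t\le z_j$. Its direct cost is therefore at least $\Lambda(z_{j+1}\mid\phi(z_j+\beta))$.

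The function $z-\phi(z)$ has a positive minimum on $[\zeta,1-\zeta]$. So for small $\beta$, each of these costs exceeds a positive constant depending on $\zeta$, and $m$ is bounded in terms of $\zeta$. By uniform continuity,

$$\sum_t\Lambda_t\ge\sum_{j<m}\Lambda(z_{j+1}\mid\phi(z_j))-o(1).$$

Adding the steps $0\to\zeta$ and $z_m\to1$ gives an admissible sequence for $\alpha$. They cost at most $\Lambda(\zeta\mid0)+\Lambda(1\mid\phi(1-\zeta))$, which tends to zero with $\zeta$.

(b) Write $P_t=Q_{C_t}^{c_{t+1}}$. By Pinsker's inequality, each entry of $C_{t+1}$ is within $\sqrt{2\beta}$ of the corresponding expectation under $P_t$. In particular $c_{t+1}\ge\phi(r_t)-\sqrt{2\beta}$. By (5) and induction, $c_t\ge-O(\sqrt\beta)$, so $\phi(r_t)\ge-\frac12$.

Let $d_+\ge d_-\ge0$ be the values of the density of $P_t$ on $\{\sigma_1\sigma_2=\pm1\}$. Then $d_+\le4$, and (6) gives $d_+\le1+2\sqrt{2\Lambda_t}\le\frac98e^{16\Lambda_t}$. For $j\ge3$,

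$$\mathbb E_{P_t}\sigma_1\sigma_j=\frac{d_++d_-}2\,\phi((R_t)_{1j})+\frac{d_+-d_-}2\,\phi((R_t)_{2j}),$$

and likewise with $1$ and $2$ exchanged. Put $x_t=\max_{i\le2<j}|(C_t)_{ij}|$. While $x_t+\beta\le\frac12$, we obtain

$$x_{t+1}\le\tfrac34e^{16\Lambda_t}(x_t+\beta)+\sqrt{2\beta}.$$

Since $\sum\Lambda_t\le2$, it follows that $x_t=O(\sqrt\beta)$ at all times.

Now let $i,j\ge3$ be distinct. The law of four Gaussian signs is uniformly continuous in their correlation matrix. So under $Q_{C_t}$, the pairs $(\sigma_1,\sigma_2)$ and $(\sigma_i,\sigma_j)$ are independent up to $o(1)$ in total variation. The density of $P_t$ is bounded and depends only on the first pair. Hence $(C_{t+1})_{ij}=\phi((C_t)_{ij})+o(1)$, and (5) keeps these entries $o(1)$. ∎

**Proof of Lemma 3.** Let $\beta_1$ be given by Lemma 2 for $\eta=\frac12$, and $\beta_2$ for $\eta=\beta_1/2$. Put $\delta=\min\{\beta_1/2,\beta_2,\frac15\}$. If a $\delta$-free path of cost at most $\alpha+\delta$ has $c_T\ge1-\delta$, its side costs total at most $\beta_1$. All its other overlaps are then at most $\frac12$ in absolute value. The case $c_T\le-1+\delta$ follows by changing the sign of coordinate $2$ in every $\nu_t$, $C_t$ and $R_t$, which the proof of Lemma 2 permits. Thus

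$$\text{at the end of such a path, at most one pair has }|C_{ij}|\ge1-\delta. \tag{16}$$

Call $C$ *tame* if $\rho(C)\le v_0n$ and at most one pair has $|C_{ij}|>1-\delta$. Let $C$ be tame. For small $v_0$, (2), (4) and (5) show that $|C_{ij}|\le1-\delta$ implies $|R_{ij}|\le1-\delta/2$ and $|F(C)_{ij}|<1-\delta$.

For symmetric $A$ we have $\rho(A)\le\max_i\sum_jnp_j|A_{ij}|$. We also have $\sum_jnp_jR_{ij}^2=n(RDR)_{ii}\le\rho(R)$. Separating the diagonal entry and the possible exceptional entry of each row gives

$$\rho(\chi(R))\le\chi(1)\{2\kappa+(1-\delta/2)\rho(R)\}.$$

Since $F(C)=\frac2\pi R+\chi(R)$, (4) shows that for a small absolute $v_0$,

$$\rho(F(C))\le(1-\delta/10)\rho(C)+\kappa. \tag{17}$$

This proves (a) for any constant $\rho_*>20\kappa/\delta$ and large $n$.

(b) Apply (7) and (8) to $(u^\top\sigma)^2$ for unit vectors $u$. This gives $\|C_{t+1}-F(C_t)\|=O(\|R_t\|\sqrt{H_t})$. So while $C_t$ is tame,

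$$\rho(C_{t+1})\le\big(1-\tfrac\delta{10}+A_1\sqrt{H_t}\big)\rho(C_t)+\kappa\le\big(1-\tfrac\delta{20}\big)e^{A_2H_t}\rho(C_t)+\kappa,$$

where $A_1$ and $A_2$ depend only on $\kappa$. The total cost is below $1$, so iteration gives $\rho(C_{t+1})\le40\kappa e^{A_2}/\delta$. Let $\rho_*$ exceed this number.

If the path lies in $\mathcal G_0$ through time $t$, then it is $O(n^{-1/2})$-free through time $t+1$, by (2) and (4). The bound just proved and (16) put $C_{t+1}$ in $\operatorname{int}\mathcal G_0$. This proves (b) by induction.

(c) The orbit stays tame, and by (17) it eventually has $\rho<20\kappa/\delta$. From the next step on, the first assertion of Lemma 1 gives $a_i,v=O(1/n)$. Hence $R_{ij}-C_{ij}=O(1/n)$ by (3).

On each compact subset of $(-1,1)$, the ratio $\phi(x)/x$ is bounded by a constant less than one. Therefore any entry whose distance from $\pm1$ is, at one of these times, bounded below independently of $n$ eventually becomes and stays $O(1/n)$. This covers all pairs except possibly one, say $\{1,2\}$.

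By (2) and (5), $d_t=1-c_t>0$ satisfies $d_{t+1}\ge\sqrt{d_t}/2$. So eventually $c_t\le\frac45$ at all times.

It remains to leave the neighborhood of $-1$. We have $\tau^2\ge\chi(1)/n$ and $w\le2\kappa/n$, and $\chi(1)+\chi(r)\to0$ as $r\to-1$. By Lemma 1(a) and (3), there is $\delta''(\kappa)>0$ such that $r_t\le-1+\delta''$ implies

$$r_{t+1}\ge\phi(r_t)+\frac1{5n}\ge r_t+\frac1{5n}.$$

So $r_t$ eventually exceeds $-1+\delta''$, and this pair also becomes $O(1/n)$. The orbit then lies in $\mathcal R$. ∎

**Proof of Lemma 4.** We follow the exit-time method of Freidlin and Wentzell (2012), with an extra argument for states close to a merger. Here $n$ is fixed and $K\to\infty$.

By Lemma 3(a,c), compactness and the law of large numbers, with probability tending to one the network reaches $\mathcal R$ in a bounded number of layers and without a merger. We may therefore start in $\mathcal R$.

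Define the *empirical cost* of a layer as the KL divergence of its empirical pattern law from the true conditional pattern law. We use the method of types (Cover and Thomas, 2006, Section 11.1). There are at most $(K+1)^{2^n}$ empirical laws, and one of cost $H$ has probability between $(K+1)^{-2^n}e^{-KH}$ and $e^{-KH}$. So, conditionally on the past,

$$\mathbb P(\text{the next }T\text{ layers cost at least }x)\le(K+1)^{T2^n}e^{-Kx}. \tag{18}$$

KL divergence is jointly lower semicontinuous. Hence a lower bound on the costs of a compact family of paths of bounded length also holds for empirical costs, up to an error that vanishes as $K\to\infty$.

We may assume $0<L<\alpha+\delta$. For $0<\xi<\frac14$, put

$$\mathcal G=\{C\in\mathcal G_0:\ C_{ij}\le1-\xi\text{ whenever }I_{ij}>L\}.$$

By Lemma 3(a), (2) and (5), $F(\mathcal G)\subset\operatorname{int}\mathcal G$. From a point of $\mathcal G_0$ with $C_{ij}\ge1-\xi$, one more step merges that pair at cost at most $\Lambda(1\mid\phi(1-2\xi))$. By Lemma 3(b), we can therefore fix $\xi$ so that every path from $\overline{\mathcal R}$ that leaves $\operatorname{int}\mathcal G$ costs at least some $L'\in(L,1)$.

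Let $\theta_{\mathcal G}$ be the exit time from $\mathcal G$. We claim that

$$\mathbb P\big(\theta_{\mathcal G}\le\min\{\theta,e^{KL}\}\big)\to0. \tag{19}$$

Since $F(\mathcal G)\subset\operatorname{int}\mathcal G$, there is $\eta>0$ such that, for large $K$, any layer that exits $\mathcal G$ has empirical cost at least $\eta$. By (2), we can choose $\zeta>0$ so that, from any state in $\mathcal G$ with some $C_{ij}>1-\zeta$, the next layer merges that pair with probability at least $e^{-K\eta/2}$.

Call a time before $\min\{\theta,\theta_{\mathcal G}\}$ *critical* if the state is of this kind. The events $\{\theta=l+1\}$ are disjoint, so the expected number of critical times is at most $e^{K\eta/2}$.

By Lemma 3(c), no $F$-orbit stays forever in the compact set $\{C\in\mathcal G\setminus\mathcal R:\max_{i\ne j}C_{ij}\le1-\zeta\}$. By compactness, paths of some fixed length in this set have cost bounded away from zero. So there is $T$ such that $T$ steps in this set cost more than $2$.

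On the event in (19), consider the last $T+1$ times before $\theta_{\mathcal G}$, or all earlier times if there are fewer. There are three cases.

- One of these times is critical. Then a layer of cost at least $\eta$ occurs within $T+1$ steps of a critical time. By (18), this has probability at most $K^{O(1)}e^{-K\eta/2}$.
- One of these times is spent in $\mathcal R$. Then the stretch from that time to the exit costs at least $(L+L')/2$.
- Neither holds. Then $T$ consecutive layers cost at least $1$.

By (18) and a union bound over $e^{KL}$ times, the last two cases also have vanishing probability. This proves (19). In part (a) every merger exits $\mathcal G$, so (a) follows.

For (b), fix $L''\in(J,L)$. From each $C\in\mathcal G$ there is a path of cost below $L''$ whose last step ends at a merger. If $C$ already has a merged pair, take the step $Q_C$. Otherwise follow the $F$-orbit into $\mathcal R$ and use the definition of $J$.

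Approximate each law of this path by empirical laws with the same support. For configurations whose overlap matrices tend to $C$, the lower bound on types shows that the network follows these laws with probability at least $e^{-KL''}$ for large $K$. By sequential compactness, a merger within $K$ layers then has probability at least $e^{-KL''}$, uniformly over starts in $\mathcal G$. The Markov property gives

$$\mathbb P\big(\min\{\theta,\theta_{\mathcal G}\}>\tfrac12e^{KL}\big)\le\big(1-e^{-KL''}\big)^{\lfloor e^{KL}/(2K)\rfloor}\to0.$$

Together with (19), this shows that $\theta\le\frac12e^{KL}$ and $\theta<\theta_{\mathcal G}$ with probability tending to one. The factor $\frac12$ leaves room for the initial passage to $\mathcal R$, and (b) follows. ∎
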